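# The inverse unit-weight k-centrum problem on trees in O(nk³ log n) time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse unit-weight $k$-centrum problem asks for a change of the edge lengths of a tree, within given bounds and of minimum $\ell_1$-norm, after which a given vertex minimizes the sum of the $k$ largest distances to the $n$ vertices. Edges incident to the given vertex are assumed to keep a positive length. Gassner solved this problem in $\mathcal O(n^3k^2)$ time. We solve it in $\mathcal O(nk^3\log(2n/k))$ time, which gains a factor $\Omega(n)$ for every $k$. For fixed $k$ the running time is $\mathcal O(n\log n)$, and we prove that this is optimal for algebraic computation trees. We also tie the exponent of $k$ to $(\min,+)$-convolution. A comparison-addition algorithm for convolution with exponent $2-\delta$ lowers the exponent of $k$ to $3-\delta/3$. Conversely, a running time $\mathcal O(nk^{3-\varepsilon})$ gives the exponent $2-\varepsilon/3$ for the decision version of convolution.

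**Keywords:** Location problem, inverse optimization, $k$-centrum, parametric dynamic programming, $(\min,+)$-convolution

## 1 Introduction

A $k$-centrum of a network is a point that minimizes the sum of the $k$ largest distances to the vertices. The case $k=1$ is the center and the case $k=n$ is the median. On a tree a $k$-centrum can be found in $\mathcal O(n\log n)$ time, see Kalcsics et al. [14]. In the inverse problem the location is prescribed, and the data are to be changed as cheaply as possible so that this location becomes optimal.

Inverse center and median problems were studied by Cai et al. [8] and by Burkard et al. [7]. Gassner [13] considered convex ordered median problems on trees with variable edge lengths. She proved that the inverse $k$-centrum problem is NP-hard for general vertex weights, and that it can be solved in $\mathcal O(n^3k^2)$ time for unit weights [13, Theorem 4.3]. To our knowledge this bound has not been improved for general $k$. For $k=1$, Alizadeh and Burkard gave an $\mathcal O(n\log n)$ algorithm [2] and also treated edge-dependent costs [1]. Their paper [2] corrects an earlier result of Yang and Zhang [18], who had stated a linear time bound. Later work on the $k$-centrum and on ordered medians concerns variable vertex weights [15], the Chebyshev norm and the Hamming distance [16], or relaxed modification bounds [17].

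The problem is defined as follows. We are given a tree $T=(V,E)$ with $n\ge 2$ vertices and edge lengths $\ell_e\ge0$, an integer $1\le k\le n$, a vertex $x$, and bounds $u_e^+,u_e^-\ge0$. A length vector $\tilde\ell$ is *admissible* if $\ell_e-u_e^-\le\tilde\ell_e\le\ell_e+u_e^+$ for all $e\in E$. The inverse unit-weight $k$-centrum problem (InvKC) is to find $\tilde\ell$ such that

- $\tilde\ell$ is admissible,
- $x$ is a $k$-centrum of $T$ with respect to $\tilde\ell$, and
- the cost $\|\tilde\ell-\ell\|_1$ is minimum.

We assume $u_e^-\le\ell_e$ for all edges, with strict inequality for the edges incident to $x$. The assumption is used only for the optimality criterion, on which [13] rests as well. Running times refer to the real RAM.

Our main result is that **InvKC can be solved in $\mathcal O(nk^3\log(2n/k))$ time** (Theorem 4.5). This bound is always $\mathcal O(n^2k^2)$. For fixed $k$ it replaces $\mathcal O(n^3)$ by $\mathcal O(n\log n)$. Three further results show how much room is left.

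- For every fixed $k$, algebraic computation trees need depth $\Omega(n\log n)$ (Theorem 3.1).
- If $(\min,+)$-convolution of length $N$ takes $\mathcal O(N^{2-\delta})$ time by a comparison-addition algorithm, then InvKC takes $\mathcal O(nk^{3-\delta/3}\log(2k)\log n)$ time (Theorem 4.6). With the recent algorithm of Alman and Vassilevska Williams [3] this gives expected time $\mathcal O(nk^{2.9997}\log n)$.
- The decision version of $(\min,+)$-convolution of length $N$ reduces to one instance of InvKC with $n=\mathcal O(N)$ and $k=\mathcal O(N^{1/3})$ (Theorem 3.3). For example, an $\mathcal O(nk^2)$ algorithm for InvKC would solve it in $\mathcal O(N^{5/3})$ time.

From [13] we take the optimality criterion, the splitting into a shortening and a lengthening problem coupled by a threshold $L$, and the notion of a nice modification. The algorithm there solves both problems separately for each of $\mathcal O(n^2)$ thresholds. We solve them for all thresholds at once. The main new step is to show that the optimal cost on a piece of the tree with $s$ vertices has only $\mathcal O(sk)$ breakpoints as a function of $L$. The pieces are combined in the balanced order of Brent [6]. Parametric dynamic programming on trees was used for other problems by Fernández-Baca and Slutzki [12] and by Carlson and Eppstein [9].

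**Organization of this paper.** Section 2 contains the optimality criterion and the splitting of the problem. Section 3 proves the two hardness results. The algorithms are developed in Section 4, which does not depend on Section 3.

**Notation.** We put $h=\lfloor k/2\rfloor$, $K=\lceil k/2\rceil$ and $z^+=\max\{z,0\}$. A *branch* is a component of $T-x$. The distance of a vertex always means its distance to $x$. In a rooted tree, $w\preceq v$ means that $w$ is an ancestor of $v$ or equal to $v$, and $T_w=\{v\mid w\preceq v\}$. An edge is *rigid* if both of its bounds are zero. A minimum over the empty set is $\infty$.

## 2 The k-centrum problem on trees

The results of this section are due to Gassner [13], in a slightly different form. We include short proofs.

Fix admissible edge lengths. A *top set* is a set of $k$ vertices with the largest possible sum of distances. A branch $T'$ is *balanced* if some top set has at most $h$ vertices in $T'$.

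**Lemma 2.1.**

(a) *The vertex $x$ is a $k$-centrum if and only if all branches are balanced.*

(b) *A branch $T'$ is balanced if and only if there is a number $L$ such that at most $h$ vertices of $T'$ have distance more than $L$ and at least $K$ vertices of $T-T'$ have distance at least $L$.*

(c) *At most one branch is not balanced.*

*Proof.* (a) The objective function is the maximum, over all $k$-sets $Z$, of the sum of the distances to $Z$. It is therefore convex along every path. Its derivative at $x$ in the direction of $T'$ is the maximum of $k-2|Z\cap T'|$ over all top sets $Z$.

(b) If a top set has at most $h$ vertices in $T'$, let $L$ be the smallest distance in it. Conversely, let $L$ be given and choose a top set $Z$ with ties broken in favour of $T-T'$. If $Z$ had $h+1$ vertices in $T'$, one of them would have distance at most $L$. Then $Z$ would also contain $K$ vertices of $T-T'$, which is impossible since $h+1+K>k$.

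(c) A fixed top set has more than $h$ vertices in at most one branch. □

The unbalanced branch, if there is one, is found in linear time. Select a top set, and if some branch contains more than $h$ of its vertices, select again with ties broken against that branch.

For a branch $T'$ let $\xi(L)$ be the minimum cost of shortening edges so that at most $h$ vertices of $T'$ have distance more than $L$. Let $\eta(L)$ be the minimum cost of lengthening edges so that at least $K$ vertices of $T-T'$ have distance at least $L$.

**Theorem 2.2.** *The value $\min_L(\xi(L)+\eta(L))$ is zero if and only if $T'$ is balanced for $\ell$. If it is not zero, it is the optimal value of InvKC, where $\infty$ means infeasibility. If it is positive and finite, the modifications attaining it form an optimal solution.*

*Proof.* Being unbalanced means that all $k$-sets with at most $h$ vertices in the branch have a smaller distance sum than a top set. This is an open condition on the lengths. Hence, if some admissible vector makes $T'$ balanced, there is a cheapest such vector $\tilde\ell$. The two conditions in Lemma 2.1(b) involve disjoint sets of edges, so its cost is $\min_L(\xi(L)+\eta(L))$.

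Suppose that $\tilde\ell\ne\ell$ and that another branch is unbalanced for $\tilde\ell$. That branch is still unbalanced for $(1-\varepsilon)\tilde\ell+\varepsilon\ell$ if $\varepsilon>0$ is small. By Lemma 2.1(c), $T'$ is balanced for this cheaper vector, a contradiction. So all branches are balanced for $\tilde\ell$. □

Both $\xi$ and $\eta$ arise from the following *service problem*. We are given a rooted tree with a capacity $u_w\ge0$ for each vertex $w$, a set of vertices called *clients*, and a number $\rho_v$ for each client $v$. A *modification* is a vector $y$ with $0\le y_w\le u_w$, and its cost is $\sum_w y_w$. It *saturates* $w$ if $y_w=u_w$. It *serves* the client $v$ at time $t$ if
$$\sum_{w\preceq v}y_w\ge t-\rho_v .$$
The two cases that we need are as follows. In both, all vertices are clients.

- *Lengthening.* The tree is $T-T'$ with root $x$, and $u_x=0$. Every other $u_w$ is the bound $u^+$ of the edge above $w$, and $\rho_v$ is the distance of $v$. Then $\eta(L)$ is the minimum cost of serving at least $K$ clients at time $L$.
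- *Shortening.* The tree is $T'$, rooted at the neighbour of $x$. Here $u_w$ is the bound $u^-$ of the edge above $w$ in $T$, and $-\rho_v$ is the distance of $v$. Then $\xi(L)$ is the minimum cost of serving all but at most $h$ clients at time $-L$.

Put $U(v)=\sum_{w\preceq v}u_w$ and $U^\circ(v)=U(v)-u_v$. For a set $S$ of clients put $\rho(S)=\min_{v\in S}\rho_v$. A modification is *nice* if $y_w>0$ implies that all proper ancestors of $w$ are saturated.

**Lemma 2.3.** *Let $S$ be a set of clients and let $\Pi$ be a possibly empty path starting at the root. A modification that saturates $\Pi$ and serves $S$ at time $t$ exists if and only if $t\le\rho_v+U(v)$ for all $v\in S$. In this case a cheapest one is the nice modification with $y_w=u_w$ for $w\in\Pi$ and*
$$y_w=\min\{u_w,\ (t-\rho(S\cap T_w)-U^\circ(w))^+\}\qquad(w\notin\Pi).\tag{1}$$

*Proof.* The condition is clearly necessary. If it holds, then $y$ is nice and $\sum_{w\preceq v}y_w\ge\min\{U(v),t-\rho_v\}=t-\rho_v$ for $v\in S$.

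Among all cheapest feasible modifications choose $y'$ minimizing $\sum_w \operatorname{depth}(w)\,y'_w$. It is nice, since moving an amount from a vertex to an unsaturated ancestor harms no client. If $y'_w<u_w$, then $y'$ vanishes on all proper descendants of $w$. Thus $t-\rho_v\le U^\circ(w)+y'_w$ for all $v\in S\cap T_w$. This gives $y'\ge y$. □

For $\Pi=\emptyset$ the lemma has a geometric meaning. Draw an edge of length $u_w$ above each vertex $w$. The client $v$ is a point that leaves the root at time $\rho_v$ and moves towards $v$ at unit speed. It *expires* when it passes $v$. The cost of serving a set of unexpired clients is the total length of the subtree spanned by the root and their current positions.

## 3 Hardness results

In the constructions of this section, all bounds that are not mentioned are zero.

### 3.1 The case of fixed k

We use Ben-Or's theorem [4]: an algebraic computation tree that decides membership in a subset of $\mathbb R^m$ with $c$ connected components has depth $\Omega(\log c-m)$.

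**Theorem 3.1.** *For every fixed $k\ge1$, deciding whether the optimal value of InvKC is at most a given number requires depth $\Omega(n\log n)$ in the algebraic computation tree model.*

*Proof.* Let $m\ge2$ and $z\in[1,m]^m$. Put $H=2m^2$ and $q(z_j)=(m-z_j)(m-z_j+1)/2$.

The branch $T'$ has a root $b$, joined to $x$ by a rigid edge of length 1. For $i=1,\dots,m$, attach to $b$ a leaf of distance $H+i$ whose edge has $u^-=H+i-2$. Also attach to $b$, by rigid edges, $h$ leaves of distance $H+m+1$.

Attach to $x$, by rigid edges, $K-1$ leaves of distance $H+m+1$. For $j=1,\dots,m$, attach to $x$ a leaf whose edge has $u^+=m^2-q(z_j)$ and length $d_j=H+z_j-m^2+q(z_j)>2$. The tree has $2m+k+1$ vertices.

We have $\xi(L)=\infty$ for $L<2$ and $\eta(L)=\infty$ for $L>H+m$. For the remaining values of $L$,
$$\xi(L)=\sum_{i=1}^m(H+i-L)^+,\qquad \eta(L)=\min\{(L-d_j)^+\mid L\le H+z_j\}.$$
The slope of $\xi$ is at most $-1$ in this range, so for a given $j$ the choice $L=H+z_j$ is best. By Theorem 2.2 the optimal value is
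$$m^2+\min_j\Big(\sum_{i=1}^m(i-z_j)^+-q(z_j)\Big),$$
provided that this number is positive. As a function of $z_j$, the sum is the piecewise linear interpolation of the strictly convex function $q$ at the integers. Hence the number is at least $m^2$, with equality if and only if some $z_j$ is an integer.

The set of those $z\in[1,m]^m$ without an integer coordinate has $(m-1)^m$ components. The instance is built with $\mathcal O(m)$ operations, so the claim follows from Ben-Or's theorem. □

### 3.2 A reduction from (min,+)-convolution

The $(\min,+)$-convolution of two sequences $a,b$ has the entries $\min_{i+i'=l}(a_i+b_{i'})$. Its decision version asks whether a third sequence is an entrywise lower bound on the convolution. The two versions are equivalent under subquadratic reductions [11]. After a change of sign and a shift of the third sequence, the decision version is answered by the number
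$$\min\{a_i+b_{i'}+c_{i+i'}\mid 0\le i,i'<N\}.\tag{2}$$

We first show that one instance of InvKC can evaluate about $nk$ combinations of three arrays of length about $k$.

**Lemma 3.2.** *Let $\theta,R,W$ be positive integers and $P=R+2\theta$. For $g=1,2,3$ let $\mathcal A_g$ be a family of arrays $A:\{0,\dots,\theta\}\to\{0,\dots,W\}$, and let $\pi_g:\{0,\dots,P\}\to\mathcal A_g$ be a map. Define*
$$\mathrm{val}=\min\sum_{g=1}^3\pi_g(\tau+(g-1)j)(i_g),$$
*where the minimum is over all integers $0\le\tau\le R$ and $0\le j,i_1,i_2,i_3\le\theta$ with $i_1+i_2+i_3=\theta+j$. Then $\mathrm{val}$ can be read off the optimal value of an instance of InvKC with $k=\mathcal O(\theta)$ and $n=\mathcal O(R+\theta\sum_g|\mathcal A_g|)$. The instance is built in $\mathcal O(n)$ time, and its data are integers bounded by a polynomial in $n$ and $W$.*

*Proof.* Divide all array entries by $20W$, so that $\mathrm{val}<1/6$. At the end all data are multiplied by $60W$ to make them integral. Put
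$$t^*=\theta P+R,\quad \Theta=(\theta+1)P,\quad f=20\Theta,\quad \mu=80\Theta,\quad F=60\theta\mu,$$
and let $K=h=348\theta+31$. For $j=0,\dots,\theta$ put
$$w_j=7+24(\theta+j),\qquad \varphi_j=3F+3f+\mu w_j,\qquad \psi_j=\varphi_j-j(P-1).$$
The interval $[jP,jP+R]$ is called *window $j$*.

**1. The lengthening side.** We describe a service problem in the geometric language of Section 2. For every $g$ and every $A\in\mathcal A_g$ there is an *arm*. It is a path starting at the root, whose points have coordinates from $-F$ (the root) to $P$. The arm carries three kinds of clients.

- *Clocks.* For $j=0,\dots,\theta$ there are 8 clients that are at coordinate $t-jP+(g-1)j$ at time $t$. They expire after time $jP+R$.
- *Anchors.* For every $z$ with $\pi_g(z)=A$ a side path starts at coordinate $z$. It carries $2^{g-1}$ clients, which at time $t$ are at depth $t+2^{g-1}\mu+f-\frac23z$ in the side path.
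- *The bundle.* One more side path starts at coordinate 0. It carries $100\theta$ clients of level 0, and 24 clients of each level $i=1,\dots,\theta$. At time $t$ the clients of level $i$ are at depth $t+24\mu i+A(i)$ in this path.

The clients of anchors and bundles expire after time $t^*$. Vertices are placed only where a side path starts or a client expires. The size is therefore $\mathcal O(R+\theta\sum_g|\mathcal A_g|)$.

To obtain $T-T'$, call the root $x$, give every edge length 1, and let $u^+$ be its capacity. Represent each client $v$ by a new leaf of distance $H+\rho_v$, attached by a rigid edge to the vertex at which $v$ expires. The number $H$ is chosen so large that these edges have positive length and no other vertex of $T-T'$ can reach distance $H$. For $t\ge0$, the value $\eta(H+t)$ is then the minimum cost of serving $K$ clients at time $t$. In particular it is $\infty$ for $t>t^*$.

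**2. The structure of cheap solutions.** Let $0\le t\le t^*$, and let $j$ be the least index with $t\le jP+R$. Let $S$ be a set of at least $K$ unexpired clients. Suppose that $S$ meets $o$ arms and $o'$ anchors. Let $w$ be the sum of the numbers $2^{g-1}$ over these anchors and of the numbers $24i$ over the bundles met by $S$, where $i$ is the highest level used in the bundle.

Each arm has $Z=100\theta+8(\theta+1-j)$ clients that are of level 0 or are unexpired clocks. Since $K=3Z+w_j$, we have
$$3Z+w_j\le|S|\le oZ+w,\qquad \operatorname{cost}(S)\ge o(F-\Theta)+\mu w+o'(f-\Theta).\tag{3}$$
Note that $w_j\le55\theta$ and $\mu Z\ge F+\mu$. By (3), the cost is at least

- $4F-4\Theta\ge\varphi_j+8\Theta$ if $o\ge4$;
- $3F+\mu w_j+\mu-3\Theta\ge\varphi_j+8\Theta$ if $o\le2$, or if $o=3$ and $w>w_j$;
- $\varphi_j+f-7\Theta\ge\varphi_j+8\Theta$ if $o=3$, $w=w_j$ and $o'\ge4$.

In the only remaining case we have $o=3$, $w=w_j$ and $o'\le3$, and we call $S$ *regular*. Since $w_j\equiv7\pmod{24}$, a regular set meets exactly three anchors, of sizes 1, 2 and 4. So it meets one arm for each $g$, say the arm of $A_g$, with an anchor at coordinate $z_g$. Equality holds in the first chain of (3). Hence $S$ contains all unexpired clocks of these arms and meets their bundles, and the highest levels satisfy $i_1+i_2+i_3=\theta+j$. Regular or not, (3) and the cases above give
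$$\operatorname{cost}(S)\ge\varphi_j-6\Theta.\tag{4}$$

Now let $t=jP+\tau$ lie in window $j$. The clocks with index $j$ are at coordinate $\hat z_g=\tau+(g-1)j\ge0$, and all later clocks are at coordinates at most 0. A regular set therefore costs
$$\sum_{g=1}^3\Big(F+\max\{z_g,\hat z_g\}+\big(t+2^{g-1}\mu+f-\tfrac23z_g\big)+\big(t+24\mu i_g+A_g(i_g)\big)\Big).$$
We have $\max\{z,\hat z\}-\frac23z\ge\frac13\hat z+\frac13|z-\hat z|$ and $\frac13\sum_g\hat z_g=t-j(P-1)$. So the cost is at least
$$7t+\psi_j+\tfrac13\sum_g|z_g-\hat z_g|+\sum_gA_g(i_g),$$
with equality if $z_g=\hat z_g$ for all $g$.

If $\sum_g|z_g-\hat z_g|<1/2$, then $z_g=\tau'+(g-1)j$ for all $g$, where $\tau'$ is the integer nearest to $\tau$. In this case $\sum_gA_g(i_g)\ge\mathrm{val}$. Otherwise the cost is at least $7t+\psi_j+1/6$. A set that is not regular costs at least $\varphi_j+8\Theta\ge7t+\psi_j+1$. Conversely, the integers attaining $\mathrm{val}$ define a regular set with $z_g=\hat z_g$. We conclude that
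$$\min_j\ \min_{t\text{ in window }j}\big(\eta(H+t)-7t-\psi_j\big)=\mathrm{val}.\tag{5}$$
If $t$ lies strictly between the windows $j-1$ and $j$, then (4) and $\varphi_j=\varphi_{j-1}+24\mu$ give
$$\eta(H+t)\ge7t+\psi_{j-1}+1.\tag{6}$$

**3. The shortening side.** Put $\Gamma_j=\psi_\theta-\psi_j+t^*$, and assume also that $H\ge\Gamma_0+2$. The root $b$ of $T'$ is joined to $x$ by a rigid edge of length 1. Its children are

- $\theta+1$ leaves of distances $H+jP$ $(j=0,\dots,\theta)$ and $h-\theta$ leaves of distance $H+t^*+1$, all on rigid edges;
- six leaves of distance $H+t^*$, whose edges have $u^-=t^*$;
- a vertex $b'$ of distance $H$, whose edge has $u^-=H-2$. To $b'$ we attach, by rigid edges, leaves of distances $H+\Gamma_j$ $(j=0,\dots,\theta)$.

For $t<0$, all $h+1$ leaves of the first kind stay beyond $H+t$, so $\xi(H+t)=\infty$. Let $jP\le t<(j+1)P$ and $t\le t^*$. Then exactly $h-j$ leaves of the first kind stay beyond $H+t$, and $j$ further vertices may do so. Consecutive values $\Gamma_j$ differ by $24\mu-P+1>6t^*$. It is therefore best to give up the $j$ farthest children of $b'$. Hence
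$$\xi(H+t)=\Gamma_j-t+6(t^*-t)=\psi_\theta+7t^*-7t-\psi_j.$$
Together with (5), (6) and Theorem 2.2, this shows that the optimal value of the instance is $\psi_\theta+7t^*+\mathrm{val}$. □

**Theorem 3.3.** *For sequences with entries in $\{0,\dots,W\}$, computing (2) reduces in $\mathcal O(N)$ time to one instance of InvKC with $n=\mathcal O(N)$, $k=\mathcal O(N^{1/3})$ and integer data bounded by a polynomial in $N$ and $W$. Hence an $\mathcal O(nk^{3-\varepsilon})$ algorithm for InvKC, where $0<\varepsilon\le3$, computes (2) in $\mathcal O(N^{2-\varepsilon/3})$ time.*

*Proof.* By padding with large entries we may assume that $N=m^3$. We cut the sequences into blocks and apply Lemma 3.2 with $\theta=2m$ and $R=6m^3$. Write block numbers $0\le\alpha,\beta<m^2$ as $\alpha=m\alpha_1+\alpha_0$ and $\beta=m\beta_1+\beta_0$, with digits in $\{0,\dots,m-1\}$. For $0\le p,p'<m$, $0\le l\le2m-2$ and $0\le\gamma\le2m^2-2$ define
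$$B_\beta(p'+m-\beta_0)=b_{m\beta+p'},\qquad C_\gamma(2m-l)=c_{m\gamma+l},\qquad A_\alpha(p+\alpha_0)=a_{m\alpha+p}.$$
All other entries are $3W+1$. With $e=m\alpha_1+\beta_1$ and $0\le\gamma_0\le2m-2$ put
$$\pi_1(6me+2\beta_0)=B_\beta,\qquad \pi_2(6me+m+\gamma_0)=C_{m(\alpha_1+\beta_1)+\gamma_0},\qquad \pi_3(6me+2m+2\alpha_0)=A_\alpha.$$
All other positions are mapped to a dummy array whose entries are $3W+1$. There are $\mathcal O(m^2)$ arrays in total, so $n=\mathcal O(m^3)$ and $k=\mathcal O(m)$.

Suppose that none of $\pi_1(\tau)$, $\pi_2(\tau+j)$, $\pi_3(\tau+2j)$ is the dummy array. Then $\tau=6me+2\beta_0$. Since $2\beta_0+2j<6m$, all three positions have the same $e$. It follows that $j=m+\alpha_0-\beta_0$ and $\gamma_0=\alpha_0+\beta_0$. So the three arrays are $B_\beta$, $C_{\alpha+\beta}$ and $A_\alpha$. Conversely, every pair $(\alpha,\beta)$ arises in this way.

The three indices displayed above sum to $\theta+j+(p+p'-l)$. The constraint of Lemma 3.2 thus says that $l=p+p'$. Hence $\mathrm{val}$ equals (2). □

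## 4 Inverse unit-weight k-centrum problem on trees

Let $T'$ be the unbalanced branch, and fix one of the two service problems of Section 2. By inserting vertices of capacity zero that are not clients, we may assume that every vertex has at most two children. This at most doubles the number of vertices.

To treat both problems together, we define the *index* of a subset $S$ of a client set $X$. It is $|S|$ in the lengthening problem and $|X\setminus S|$ in the shortening problem. The index is additive over disjoint client sets. We have to serve a set of index $K$ or $h$, respectively. (In the second case note that $|T'|>h$.)

### 4.1 Counting breakpoints

A *partial problem* consists of

- a vertex $a$ and a set $C\subseteq T_a$ that is empty, or is connected and contains $a$;
- a possibly empty path $\Pi\subseteq C$ starting at $a$;
- a set $X\subseteq T_a$ of clients such that all members of $X\setminus C$ have the same ancestors in $C$.

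Only the vertices of $C$ may be modified and paid for, and $\Pi$ must be saturated. The proper ancestors of $a$ are regarded as saturated already. Thus $v\in X$ is served at time $t$ if
$$U^\circ(a)+\sum_{w\in C,\ w\preceq v}y_w\ge t-\rho_v.$$
The *table* $\Phi$ of the partial problem has the *entries* $\Phi(r,\cdot)$ for $r=0,\dots,k$. Here $\Phi(r,t)$ is the minimum cost of serving a set $S\subseteq X$ of index $r$ at time $t$.

Let $\tau_v=\rho_v+U^\circ(a)+\sum_{w\in C,\,w\preceq v}u_w$ be the last time at which $v$ can be served, and let $\tau(S)=\min_{v\in S}\tau_v$. Apply Lemma 2.3 to $T_a$, with the capacities outside $C$ set to zero and all $\rho_v$ increased by $U^\circ(a)$. It shows that the cost of serving $S$ is
$$c_S(t)=\sum_{w\in\Pi}u_w+\sum_{w\in C\setminus\Pi}\min\{u_w,(t-\rho(S\cap T_w)-U^\circ(w))^+\}\tag{7}$$
for $t\le\tau(S)$, and $c_S(t)=\infty$ otherwise.

Every entry is the minimum of finitely many functions $c_S$. It is therefore piecewise linear, nondecreasing and left-continuous. It is also constant, possibly $\infty$, for all sufficiently small $t$ and for all sufficiently large $t$. All functions below have these properties. A *breakpoint* is a point of discontinuity, including the passage to $\infty$, or a point where the slope changes.

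**Definition 4.1.** Let $M$ be a finite multiset of reals, $D$ a finite set of reals and $\sigma\ge0$ an integer. A function is *$(M,D,\sigma)$-tame* if

- its slopes are integers in $[0,\sigma]$,
- it is continuous outside $D$, and
- at every $t\notin D$ where it is finite, its slope increases by at most the multiplicity of $t$ in $M$.

A table is $(M,D,\sigma)$-tame if all its entries are.

**Lemma 4.2.**

(a) *For an $(M,D,\sigma)$-tame function, the number of breakpoints and the total variation of the slope are $\mathcal O(|M|+(|D|+1)(\sigma+1))$.*

(b) *The minimum of any finite number of $(M,D,\sigma)$-tame functions is $(M,D,\sigma)$-tame.*

(c) *The sum of an $(M,D,\sigma)$-tame and an $(M',D',\sigma')$-tame function is $(M\uplus M',D\cup D',\sigma+\sigma')$-tame.*

*Proof.* The increases of the slope sum to at most $|M|+|D|\sigma$. The decreases sum to at most $\sigma$ more. Every breakpoint outside $D$ changes the slope by at least 1. This proves (a).

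For (b), let $t\notin D$ be a point where the minimum is finite. Take one of the functions that agrees with the minimum immediately to the left of $t$. It has the same value and the same left slope at $t$ as the minimum, and its right slope is at least as large. Part (c) is clear. □

The next lemma is the key to the algorithm. The bound does not depend on the number of clients outside $C$, and the same $M$ and $D$ work for all entries.

**Lemma 4.3.** *The table of a partial problem with $|C|\le s$, where $s\ge1$, is $(M,D,\sigma)$-tame with $|M|\le s(k+1)$ and*

- *$|D|\le s+k$ and $\sigma=\min\{s,k\}$ in the lengthening problem,*
- *$|D|\le k+1$ and $\sigma=s$ in the shortening problem.*

*Proof.* Away from the breakpoints of the terms in (7), the slope of $c_S$ is the number of vertices $w\in C\setminus\Pi$ with
$$U^\circ(w)<t-\rho(S\cap T_w)<U(w).$$
This number is at most $s$. It is also at most $|S|$, because a client $v$ has at most one ancestor $w$ with $U^\circ(w)<t-\rho_v<U(w)$. This proves the claims on $\sigma$.

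For $w\in C$ define a set $Q_w$ of values $\rho_v$ with $v\in X\cap T_w$. In the lengthening problem take the $k$ largest values, and in the shortening problem the $k+1$ smallest. Ties are counted with multiplicity, and all values are taken if there are fewer. Let $M$ be the multiset union of the sets $Q_w+U^\circ(w)$ over $w\in C$.

In the lengthening problem let $D$ consist of the values $\tau_v$ for $v\in X\cap C$ and for $k$ clients of $X\setminus C$ with the largest $\rho_v$. In the shortening problem let $D$ consist of the $k+1$ smallest values $\tau_v$ with $v\in X$.

Fix an entry $\phi=\Phi(r,\cdot)$ and a time $t_0$. If $\phi(t_0)=\infty$, then $\phi$ is infinite near $t_0$. Otherwise there is a set $S$ of index $r$ with $\phi=c_S$ on some interval $(t_0-\varepsilon,t_0]$. Among all such sets choose one that maximizes $\sum_{v\in S}\rho_v$. We claim:

1. If $w\in C$ and $t_0=\rho(S\cap T_w)+U^\circ(w)$, then $\rho(S\cap T_w)\in Q_w$.
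2. If $t_0=\tau(S)$, then $t_0\in D$.

In the shortening problem both claims hold because $S$ omits at most $k$ clients of $X$.

Consider the lengthening problem. For Claim 1, let $v\in S\cap T_w$ attain $\rho(S\cap T_w)$. For $t\le t_0$ we have $t-\rho_v\le U^\circ(w)$. So the modification of Lemma 2.3 serves $v$ already through the proper ancestors of $w$. It therefore also serves every $v'\in X\cap T_w$ with $\rho_{v'}>\rho_v$. If such a client $v'$ were not in $S$, we could exchange $v$ for $v'$ without increasing the cost at any time $t\le t_0$. This contradicts the choice of $S$. Hence all these clients belong to $S$. There are fewer than $k$ of them, and so $\rho_v\in Q_w$.

For Claim 2, let $v\in S$ attain $\tau(S)$. If $v\in C$, we are done. Otherwise every modification that serves $v$ also serves all $v'\in X\setminus C$ with $\rho_{v'}>\rho_v$, since they have the same ancestors in $C$. The same exchange shows that there are fewer than $k$ such clients. Hence $\tau_v\in D$.

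Now let $t_0\notin D$. By Claim 2, $c_S$ is finite and continuous near $t_0$. Since $\phi$ is nondecreasing, $\phi\le c_S$ and $\phi(t_0)=c_S(t_0)$, the entry $\phi$ is continuous at $t_0$. Its left slope equals that of $c_S$, and its right slope is at most that of $c_S$. The slope of the term of $w$ in (7) can increase only at $\rho(S\cap T_w)+U^\circ(w)$, and only by 1. By Claim 1, the total increase at $t_0$ is at most the multiplicity of $t_0$ in $M$. □

For two tables let $\Phi\wedge\Psi$ be the entrywise minimum, and define the *product*
$$(\Phi\otimes\Psi)(r,t)=\min_{0\le i\le r}\big(\Phi(i,t)+\Psi(r-i,t)\big)\qquad(r=0,\dots,k).$$
In both cases of Lemma 4.3 we have $(|D|+1)(\sigma+1)=\mathcal O(sk)$. This remains true if $|D|$ and $\sigma$ are multiplied by constants. With Lemma 4.2 we obtain the following.

**Corollary 4.4.** *Let a table be formed by a bounded number of operations $\wedge$ and $\otimes$ from tables of partial problems with $|C|\le s$. Then it is $(M,D,\sigma)$-tame with $|M|+(|D|+1)(\sigma+1)=\mathcal O(sk)$. The same holds if the minimum in a product is restricted to some of the indices $i$. In particular, every entry has $\mathcal O(sk)$ breakpoints.*

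### 4.2 The algorithm

A *cluster* is a set $C(a,b)=T_a\setminus T_b$, where $b\in T_a$ or $b=\mathrm{nil}$. We put $T_{\mathrm{nil}}=\emptyset$ and treat a missing child as nil. For $b\ne\mathrm{nil}$ let $\Pi(a,b)$ be the set of proper ancestors of $b$ in $T_a$. We use the tables of the following partial problems.

| Table | $C$ | $X$ | $\Pi$ |
|---|---|---|---|
| $F_{a,b}$ | $C(a,b)$ | clients in $T_a$ | $\emptyset$ |
| $G_{a,b}$ $(b\ne\mathrm{nil})$ | $C(a,b)$ | clients in $C(a,b)$ | $\Pi(a,b)$ |
| $N_g$ | $\{g\}$ | clients in $T_g$ | $\emptyset$ |
| $Y_g$ | $\{g\}$ | clients in $\{g\}$ | $\{g\}$ |

The table $F_{\mathrm{nil},\mathrm{nil}}$ is 0 for $r=0$ and $\infty$ for $r>0$. If $a$ is the root, then $\eta(L)=F_{a,\mathrm{nil}}(K,L)$ in the lengthening problem, and $\xi(L)=F_{a,\mathrm{nil}}(h,-L)$ in the shortening problem.

In $N_g$, in $Y_g$ and in the tables of empty clusters, all clients have the same ancestors in $C$. It is then best to serve those with the largest $\rho_v$. These tables can be written down from (7) in $\mathcal O(k)$ time each, once the $k+1$ largest and $k+1$ smallest values $\rho_v$ of every subtree are known in sorted order. These lists are computed bottom-up in $\mathcal O(nk)$ time.

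Let $g\in C(a,b)$ have the children $g_1$ and $g_2$. If $b\ne\mathrm{nil}$, assume that $g\in\Pi(a,b)$ and $b\in T_{g_1}$. Then
$$F_{a,b}=F_{a,g}\wedge(G_{a,g}\otimes F_{g,b}),\tag{8}$$
$$F_{g,b}=N_g\wedge\big((Y_g\otimes F_{g_2,\mathrm{nil}})\otimes F_{g_1,b}\big),\tag{9}$$
$$G_{a,b}=G_{a,g}\otimes Y_g\otimes F_{g_2,\mathrm{nil}}\otimes G_{g_1,b}\qquad(b\ne\mathrm{nil}).\tag{10}$$

To see (8), note that a nice modification vanishes on $C(g,b)$ or saturates $\Pi(a,g)$. The best modification of the first kind is given by $F_{a,g}$. If $\Pi(a,g)$ is saturated, every client of $T_g$ receives exactly $U^\circ(g)$ from the proper ancestors of $g$. The problem then splits into independent problems on $C(a,g)$ and $C(g,b)$, whose costs and indices add up.

Equation (9) follows in the same way, since a nice modification vanishes below $g$ or saturates $g$. Equation (10) holds because $\Pi(a,b)=\Pi(a,g)\cup\{g\}\cup\Pi(g_1,b)$.

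Thus the tables of $C(a,b)$ are obtained with a bounded number of operations from those of the three clusters $C(a,g)$, $C(g_1,b)$ and $C(g_2,\mathrm{nil})$. These partition $C(a,b)\setminus\{g\}$.

**Theorem 4.5.** *The inverse unit-weight $k$-centrum problem on a tree can be solved in $\mathcal O(nk^3\log(2n/k))$ time.*

*Proof.* If all branches are balanced, nothing has to be changed. Otherwise we compute $\xi$ and $\eta$ by (8)–(10), starting with the whole tree of the respective service problem.

**1. The choice of $g$.** Let $C(a,b)$ have size $s\ge1$.

If $b=\mathrm{nil}$, let $g$ be the lowest vertex of $T_a$ with $|T_g|>s/2$. Then all three subclusters have size at most $s/2$.

If $b\ne\mathrm{nil}$, let $g$ be the lowest vertex of $\Pi(a,b)$ with $|C(g,b)|>s/2$. Then $C(a,g)$ and $C(g_1,b)$ have size at most $s/2$, and the third subcluster is of the former kind.

So the size is at least halved after two steps. Consequently, for each $i$, a vertex lies in at most two clusters of the recursion whose size is in $(2^{i-1},2^i]$. These clusters have total size $\mathcal O(n)$. Each vertex is chosen as $g$ once, so there are $\mathcal O(n)$ clusters in all. Given the subtree sizes, $g$ is found in $\mathcal O(s)$ time.

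**2. The work for one cluster.** We store a function as the sorted list of its maximal linear pieces. The sum or the minimum of two functions is computed by one scan of their lists. An entry of a product is computed by taking its terms into the minimum one at a time. By Corollary 4.4, all terms and all intermediate minima have $\mathcal O(sk)$ pieces. So each term takes $\mathcal O(sk)$ time.

In every product in (8)–(10), one factor involves at most $s$ clients. Its entries with $r>s$ are infinite and can be skipped. Hence a product has $\mathcal O(k\min\{s,k\})$ terms in total, and the cluster takes $\mathcal O(sk^2\min\{s,k\})$ time. Summing over the size classes gives
$$\mathcal O\Big(\sum_{i=0}^{\lceil\log_2 2n\rceil}nk^2\min\{2^i,k\}\Big)=\mathcal O\big(nk^3\log(2n/k)\big).$$

**3. The optimal solution.** The function $\xi+\eta$ is lower semicontinuous and piecewise linear, has $\mathcal O(nk)$ pieces, and is constant on both unbounded pieces. If it is identically $\infty$, the instance is infeasible. Otherwise its minimum is attained at a breakpoint $L^*$ of $\xi$ or $\eta$, which is found by one scan.

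Evaluate (8)–(10) again at the single times $L^*$ and $-L^*$, respectively. This takes $\mathcal O(nk^2)$ time. Tracing back the minimizers down to the tables $N_g$ and $Y_g$ yields the two modifications. By Theorem 2.2 they form an optimal solution. □

### 4.3 Faster products

At a fixed time a product is a $(\min,+)$-convolution. However, the entries of a product have their breakpoints at different times, and there may be too many of them to evaluate the product at each. We show that a few convolutions recover almost all entries on a whole interval. Computing modulo a small number when the answer is known approximately is a familiar device in $(\min,+)$ algorithms, see for example [10]. Here it is applied to the slopes.

A *comparison-addition algorithm* only adds, subtracts and compares its real inputs. Such an algorithm can also be run on pairs $(z,z')$ in lexicographic order, within the same time bound. Indeed, any computation of bounded length on the pairs agrees with the computation on the numbers $z+\varepsilon z'$ for small $\varepsilon>0$. Infinite entries are replaced by a sufficiently large number.

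**Theorem 4.6.** *Let $0<\delta\le1$. Suppose that a comparison-addition algorithm computes the $(\min,+)$-convolution of two real sequences of length $N$ in (expected) time $\mathcal O(N^{2-\delta})$. Then InvKC can be solved in (expected) time $\mathcal O(nk^{3-\delta/3}\log(2k)\log n)$.*

*Proof.* The clusters of the recursion have total size $\mathcal O(n\log n)$. It therefore suffices to compute a product $\Phi\otimes\Psi$ for a cluster of size $s$ in $\mathcal O(\Lambda k^{2-\delta/3}\log(2k))$ time, where $\Lambda=sk$. Put $q=\lceil k^{\delta/3}\rceil$ and $p=2q+1$.

**1. Cutting the time axis.** Merge the breakpoints of all entries of $\Phi$ and $\Psi$ into one sorted list. It has $\mathcal O(\Lambda k)$ elements. Cut the time axis at the first, the last and every $k$-th element. Also cut it wherever an entry is discontinuous or its slope increases. By Corollary 4.4 there are only $\mathcal O(\Lambda)$ distinct points of the latter kind.

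We obtain $\mathcal O(\Lambda)$ open intervals. The values at the cuts follow from left-continuity. On the two unbounded intervals all entries are constant, and one convolution suffices for each.

Let $I=(t_1,t_2)$ be a bounded interval. On $I$, each entry of $\Phi$ or $\Psi$ is infinite or concave. In the second case it is the minimum of the lines that carry its pieces in $I$. There are $\mathcal O(k)$ such lines in total. A *candidate* for $r$ is the sum of a line of $\Phi(i,\cdot)$ and a line of $\Psi(r-i,\cdot)$ for some $i$. Let $\chi_r$ be the minimum of all candidates for $r$ on $[t_1,t_2]$. On $I$ it equals entry $r$ of the product. Indices without candidates give infinite entries and are ignored.

**2. Heavy entries.** One convolution of the pairs (value at $t_1$, slope) gives the first slope of every $\chi_r$. One convolution of the pairs (value at $t_2$, negative slope) gives the last slope. Call $r$ *heavy* in $I$ if these slopes differ by more than $q$, and *light* otherwise.

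By Lemma 4.2(a) and Corollary 4.4, each $r$ is heavy in $\mathcal O(\Lambda/q)$ intervals. For a heavy $r$ we form the sums $\Phi(i,\cdot)+\Psi(r-i,\cdot)$ on $I$. They have $\mathcal O(k)$ pieces in total, and the lower envelope of the corresponding lines takes $\mathcal O(k\log(2k))$ time. All heavy entries together take $\mathcal O(\Lambda k^2\log(2k)/q)$ time.

**3. Light entries.** Let $t_0$ be the midpoint of $I$ and $\Delta=t_2-t_0$. Let $r$ be light and let the candidate $\lambda$ carry a piece of $\chi_r$. We claim that every candidate $\lambda'\ne\lambda$ for $r$ whose slope is congruent to that of $\lambda$ modulo $p$ satisfies $\lambda'(t_0)>\lambda(t_0)$.

If the slopes are equal, this is clear. Otherwise, note that $\lambda$ touches $\chi_r$ and that their slopes differ by at most $q$. So $\lambda'\ge\chi_r\ge\lambda-2q\Delta$ on $[t_1,t_2]$. If the slope of $\lambda'$ exceeds that of $\lambda$ by at least $p$, then
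$$\lambda'(t_0)-\lambda(t_0)\ge\lambda'(t_1)-\lambda(t_1)+p\Delta\ge(p-2q)\Delta>0.$$
If it is smaller by at least $p$, use $t_2$ in place of $t_1$. This proves the claim.

For each residue $\alpha$ modulo $p$ form a sequence as follows. Its $i$-th term is the smallest pair (value at $t_0$, slope) among the lines of $\Phi(i,\cdot)$ whose slope is congruent to $\alpha$. Do the same for $\Psi$, and convolve all $p^2$ pairs of sequences. Every finite output at position $r$ describes a candidate for $r$.

Let $\lambda$ carry a piece of a light $\chi_r$. By the claim, $\lambda$ is the output at position $r$ for the residues of its two summands. Hence $\chi_r$ is the lower envelope of at most $p^2$ known lines. This step takes $\mathcal O(q^2k^{2-\delta}+kq^2\log(2q))$ time per interval.

By the choice of $q$, the total time of the three steps is $\mathcal O(\Lambda k^{2-\delta/3}\log(2k))$. □

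In a recent preprint, Alman and Vassilevska Williams [3, Theorem 2] give a Las Vegas comparison-addition algorithm for the $(\min,+)$-product of two real $m\times m$ matrices with expected time $\mathcal O(m^{2.998})$. By Bremner et al. [5], a convolution of length $N$ reduces to $\mathcal O(\sqrt N)$ such products with $m=\mathcal O(\sqrt N)$. So Theorem 4.6 applies with $\delta=0.001$. Only the following statement depends on [3].

**Corollary 4.7.** *InvKC can be solved by a Las Vegas algorithm in expected time $\mathcal O(nk^{2.9997}\log n)$.*

## Conclusion

We have reduced the running time for the inverse unit-weight $k$-centrum problem on trees from $\mathcal O(n^3k^2)$ to $\mathcal O(nk^3\log(2n/k))$. For fixed $k$ this is optimal among algebraic computation trees. For algorithms that are nearly linear in $n$, the exponent of $k$ is linked to $(\min,+)$-convolution by reductions in both directions.

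Each of the two reductions divides the saving in the exponent by 3, and it would be interesting to close this gap. Moreover, the hard instances of Theorem 3.3 have $k=\mathcal O(n^{1/3})$. They leave open whether much faster algorithms exist when $k$ is proportional to $n$.

## References

[1] B. Alizadeh and R. E. Burkard. Combinatorial algorithms for inverse absolute and vertex 1-center location problems on trees. *Networks*, 58:190–200, 2011.

[2] B. Alizadeh and R. E. Burkard. Uniform-cost inverse absolute and vertex center location problems with edge length variations on trees. *Discrete Appl. Math.*, 159:706–716, 2011.

[3] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[4] M. Ben-Or. Lower bounds for algebraic computation trees. In *Proc. 15th ACM Symposium on Theory of Computing*, 80–86, 1983.

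[5] D. Bremner, T. M. Chan, E. D. Demaine, J. Erickson, F. Hurtado, J. Iacono, S. Langerman, M. Pătraşcu, and P. Taslakian. Necklaces, convolutions, and X+Y. *Algorithmica*, 69:294–314, 2014.

[6] R. P. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM*, 21:201–206, 1974.

[7] R. E. Burkard, C. Pleschiutschnig, and J. Zhang. Inverse median problems. *Discrete Optim.*, 1:23–39, 2004.

[8] M. C. Cai, X. G. Yang, and J. Z. Zhang. The complexity analysis of the inverse center location problem. *J. Global Optim.*, 15:213–218, 1999.

[9] J. Carlson and D. Eppstein. The weighted maximum-mean subtree and other bicriterion subtree problems. arXiv:cs/0503023, 2005.

[10] S. Chi, R. Duan, T. Xie, and T. Zhang. Faster min-plus product for monotone instances. In *Proc. 54th ACM Symposium on Theory of Computing*, 2022.

[11] M. Cygan, M. Mucha, K. Węgrzycki, and M. Włodarczyk. On problems equivalent to (min,+)-convolution. *ACM Trans. Algorithms*, 15(1), Article 14, 2019.

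[12] D. Fernández-Baca and G. Slutzki. Solving parametric problems on trees. *J. Algorithms*, 10:381–402, 1989.

[13] E. Gassner. An inverse approach to convex ordered median problems in trees. *J. Comb. Optim.*, 23:261–273, 2012. Theorem numbers refer to the report version, Graz University of Technology.

[14] J. Kalcsics, S. Nickel, J. Puerto, and A. Tamir. Algorithmic results for ordered median problems. *Oper. Res. Lett.*, 30:149–158, 2002.

[15] K. T. Nguyen and L. Q. Anh. Inverse k-centrum problem on trees with variable vertex weights. *Math. Methods Oper. Res.*, 82:19–30, 2015.

[16] K. T. Nguyen and A. Chassein. The inverse convex ordered 1-median problem on trees under Chebyshev norm and Hamming distance. *European J. Oper. Res.*, 247:774–781, 2015.

[17] K. T. Nguyen, H. Nguyen-Thu, and N. T. Hung. On the complexity of inverse convex ordered 1-median problem on the plane and on tree networks. *Math. Methods Oper. Res.*, 88:147–159, 2018.

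[18] X. Yang and J. Zhang. Inverse center location problem on a tree. *J. Syst. Sci. Complex.*, 21:651–664, 2008.
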